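Claude

*Autonomous unpublished manuscript*

Mechanics

# Detuning of a Shafting from Zones Separated from Zero as an NP-Hard Problem

**Abstract.** Glazman and Mitin showed that optimal detuning of a shafting from a zone (0, β) is a convex problem. We prove that it is NP-hard for every fixed set of r ≥ 1 bounded zones with rational ends, separated from zero and from one another. Under the strong exponential time hypothesis, accuracy δ cannot be attained in time δ^(−r/50) times a polynomial in the length of the data, even if the frequencies may enter the zones by a relative amount δ. With this allowance, time δ^(−2r−1) suffices, up to polynomial and logarithmic factors. For r ≥ 2 it is also NP-hard to decide whether detuning is possible within given bounds on the stiffnesses. The hard examples use disks of widely different moments of inertia.

**1.** Consider an unbranched shafting clamped at its left end, with moments of inertia $I_k>0$ and stiffnesses $u_k\ge0$ $(k=1,\dots,m)$. The squares $\lambda_1(u)\le\dots\le\lambda_m(u)$ of its natural frequencies will be called its eigenvalues. They are nondecreasing in each $u_k$, and the number of them below $\lambda$ is the number of negative squares of the form

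$$H_\lambda(\varphi)=\sum_{k=1}^m u_k(\varphi_k-\varphi_{k-1})^2-\lambda\sum_{k=1}^m I_k\varphi_k^2,\qquad \varphi_0=0 .$$

Let the dangerous values of $\lambda$ fill $r$ zones with rational ends,

$$Z=\bigcup_{j=1}^r(\alpha_j,\beta_j),\qquad 0=\beta_0<\alpha_1<\beta_1<\dots<\alpha_r<\beta_r. \tag{1}$$

The **antiresonance region** $K$ consists of the vectors $u\ge0$ with no eigenvalue in $Z$. Given initial stiffnesses $u^*>0$, **optimal detuning** means finding a point of $K$ at which $F(u)=\|u-u^*\|^2$ takes its least value $F_{\min}$.

Let $K_\delta\supset K$ be the antiresonance region of the narrowed zones $((1+\delta)\alpha_j,(1-\delta)\beta_j)$, where $0<\delta<1$. We call $u$ a **δ-solution** if

$$u\in K_\delta,\qquad F(u)\le(1+\delta)F_{\min}+\delta .$$

All data are rational, and $\ell$ denotes their binary length.

For the condition $\lambda_1\ge\beta$, Glazman and Mitin [1] proved convexity and gave a rational process with an exponential rate of convergence. They also gave a determinantal test for solvability under bounds on the stiffnesses. Their condition is a linear matrix inequality, so the ellipsoid method [2] attains accuracy $\delta$ in time polynomial in $\ell$ and $\log(1/\delta)$. Zones separated from zero have since been treated by local numerical methods, under the names of frequency isolation and frequency gap design [3–6].

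This note shows that the efficient solvability of the problem in [1] extends to no set (1), unless P = NP. Under the strong exponential time hypothesis (SETH), the work needed for a δ-solution grows as a power of $1/\delta$ with exponent between $r/50$ and $2r+1$ (Nos. 6 and 8). For $r\ge2$, even the question of solvability under bounds is NP-hard (No. 7). Hardness is understood with respect to Turing reductions.

The nearest hardness results known to us concern general matrices: the singularity of interval matrices [7], and a general problem of physical design [8]. The first of these problems becomes solvable in linear time for tridiagonal matrices [9]. We know of no earlier lower bound for the detuning of a shafting.

**2.** We start from the NP-complete Subset Sum problem: given positive integers $a_1,\dots,a_n\le T$, decide whether $\sum a_iz_i=T$ for some $z\in\{0,1\}^n$. By [10], SETH implies that for every $\varepsilon>0$ there is $\gamma>0$ such that this problem cannot be solved in time $O(T^{1-\varepsilon}2^{\gamma n})$.

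The usual splitting into digits replaces this equation by $r$ equations with smaller coefficients. Put $B=\lfloor T^{1/r}\rfloor+1$ and write $a_i=\sum_{j=1}^r a'_{ij}B^{j-1}$ with $0\le a'_{ij}<B$. List all tuples of integers $0\le R_j<nB$ with $\sum R_jB^{j-1}=T$. There are at most $n^r$ of them, since each $R_j$ is determined modulo $B$ by its predecessors.

Let $W=W_0n^4B$, where $W_0$ is a large integer depending only on $Z$. For each tuple and each $s=0,\dots,n$, put $a_{ij}=W+a'_{ij}$ and $T_j=sW+R_j$. We obtain at most $(n+1)^{r+1}$ systems

$$\sum_{i=1}^n a_{ij}z_i=T_j\quad(j=1,\dots,r),\qquad W\le a_{ij}\le2W,\quad 0\le T_j\le 2nW. \tag{2}$$

Since $W\ge nB$, a solution $z\in\{0,1\}^n$ of (2) has $\sum z_i=s$. Hence the original equation is solvable exactly when one of these systems is.

In Nos. 3–5 we realize a system (2) by a shafting. Put

$$\eta=W^{-3},\qquad L=\eta^{-14},\qquad \delta=\eta^{16}.$$

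Positive constants $c$ and the constants in $O(\cdot)$ depend only on $Z$. The symbol $o(\cdot)$ refers to $W\to\infty$, uniformly for $n\le W^{1/4}$. The number $W_0$ is chosen last.

**3.** Each unknown $z_i$ will be represented by a choice between two springs in series. When their joint stiffness $S(x_1,x_2)=x_1x_2/(x_1+x_2)$ must be lowered considerably, it is cheapest to soften mainly one of them, and either one will do.

Put $\alpha=\alpha_r$ and $M=(N+2)/\alpha$, where the integer $N\ge100$ is so large that

$$|\alpha-\beta_j|M\ge10\qquad(j=0,\dots,r). \tag{3}$$

A **cell** consists of four consecutive springs with stiffnesses $x_1+\alpha\eta,\ x_2,\ x_3,\ x_4$, separated by three disks with moments of inertia $\eta,\ M,\ \eta^4$. Let $D$ be the set of $x$ with $x_1,x_2\in[1,13]$ and $x_3,x_4\in[2N-8,2N+8]$.

Clamp both ends of a cell with $x\in D$, and let $0\le\lambda\le\beta_r+1$. Eliminating the two small disks from the form $H_\lambda$ of this cell gives two positive squares. The coefficient left at the middle disk is

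$$P(\lambda)=S\bigl(x_1-(\lambda-\alpha)\eta,\,x_2\bigr)+S(x_3,\,x_4-\lambda\eta^4)-\lambda M .$$

Here $|P(\alpha)|\le9$ and $-M-O(\eta)\le P'\le-M$. Thus the least eigenvalue $\mu(x)$ of the clamped cell satisfies $|\mu(x)-\alpha|\le9/M$, and the other two exceed $\beta_r+1$. If $\mu(x)\le\alpha+\eta^4$, then $P(\alpha+\eta^4)\le0$, whence

$$S(x_1,x_2)+S(x_3,x_4)\le N+2+O(\eta^4). \tag{4}$$

We single out the arc

$$x(z)=\Bigl(\frac6{2-z},\ \frac6{1+z},\ 2N,\ 2N\Bigr),\qquad 0\le z\le1,$$

along which $(x_1,x_2)$ passes from $(3,6)$ to $(6,3)$. On it $S(x_1,x_2)=2$, $S(x_3,x_4)=N$ and $P(\alpha)=-\alpha\eta^4/4+O(\eta^8)$. Therefore

$$\mu(x(z))\le\alpha-c\eta^4. \tag{5}$$

Finally, put

$$f(x)=\bigl\|x-(7,\,7,\,2N+\tfrac94,\,2N+\tfrac94)\bigr\|^2,\qquad f_0=f(x(0))=f(x(1))=\tfrac{217}8 .$$

Note that $f(x)\le28$ implies $x\in D$. Let $d(x)$ be the distance from $x$ to the pair $x(0),x(1)$.

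**Lemma 1.** *If $f(x)>28$, or if $x\in D$ satisfies (4), then*

$$f(x)\ge f_0+c\,d(x)^2-O(\eta^4).$$

In the first case $f-f_0\ge f/32$ and $d^2\le(\sqrt f+\sqrt{f_0})^2\le4f$, which suffices.

In the second case put

$$e=S(x_1,x_2)-2,\quad e'=S(x_3,x_4)-N,\quad \tau=-e-e',$$

$$y=\frac{x_3+x_4}4-N,\quad s=x_3-x_4,\quad \rho=\frac{s^2}{4(x_3+x_4)} .$$

Then $e'=y-\rho$, and $\tau\ge-O(\eta^4)$ by (4). The first two coordinates contribute $(x_1+x_2-9-e)^2+17-18e-e^2$ to $f$. The last two contribute $\frac{81}8-18y+8y^2+\frac12s^2$. Since $e^2=e'^2+\tau(e'-e)$, we get

$$f-f_0=(x_1+x_2-9-e)^2+\tau(18+e-e')+8y^2-(y-\rho)^2+\tfrac12s^2-18\rho .$$

In $D$ we have $12\le18+e-e'\le27$ and $\rho\le s^2/1536\le1/6$, so that $2\rho^2+18\rho\le s^2/4$. Hence $f-f_0\ge V-O(\eta^4)$, where

$$V=(x_1+x_2-9-e)^2+12|\tau|+6y^2+\tfrac14s^2 .$$

The bounded quantities $y,s,\tau,\rho$ are all $O(\sqrt V)$, and so is $e=\rho-y-\tau$. Consequently $x_1+x_2=9+O(\sqrt V)$ and $x_1x_2=(2+e)(x_1+x_2)=18+O(\sqrt V)$. It follows that $(x_1-3)(x_1-6)=O(\sqrt V)$. One of the two factors has modulus at least $3/2$, so $d(x)=O(\sqrt V)$. The lemma is proved.

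**4.** The cells will be separated by heavy **blocks**, which act as clamps at $\lambda=\alpha$ but transmit motion at $\lambda=\beta_1,\dots,\beta_r$. They are supplied by a classical construction.

**Lemma 2.** *Let $0=\mu_0<\mu_1<\dots<\mu_r$, $\kappa_0=1$ and $\kappa_1,\dots,\kappa_r>0$. There is a shafting of $r+1$ disks with free ends whose eigenvalues are the $\mu_j$. Its $j$-th eigenvector, normalized to 1 at the right end, equals $(-1)^j\kappa_j$ at the left end and has $\sum I_k\varphi_k^2=w_j$, where*

$$w_j=\kappa_j\prod_{l\ne j}|\mu_l-\mu_j|. \tag{6}$$

*Its stiffnesses and moments of inertia are continuous rational functions of the $\mu_j,\kappa_j$.*

We use Stieltjes' theorem (see [11], Supplement II). Every function $\sum_{j=0}^r w_j^{-1}(\mu_j-\lambda)^{-1}$ with $w_j>0$ and such poles is the dynamic compliance at the right end of a free shafting of $r+1$ disks. The parameters of the shafting are the positive coefficients of its continued fraction, and are obtained by Euclid's algorithm.

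The compliance between the two ends is a corner entry of the inverse of a tridiagonal matrix. It therefore equals $C/\prod_l(\mu_l-\lambda)$. It also equals $\sum_j e_jw_j^{-1}(\mu_j-\lambda)^{-1}$, where $e_j$ is the left end value of the $j$-th eigenvector. Comparison of residues gives $e_j=C(-1)^j\kappa_j$. Since $e_0=1$, we have $C=1$, which proves the lemma.

Our shafting consists, from the clamp onward, of a spring of stiffness 1, block 0, cell 1, block 1, …, cell $n$, block $n$. The blocks depend on rational constants $0<|k_j|\le\frac12$ and $\chi>0$, to be fixed in Nos. 6 and 7. For $j=1,\dots,r$ put

$$b_j=\frac{(\alpha-\beta_j)M(1-k_j)-2}{N},\qquad E_j(\xi,\xi')=2\xi^2+Nb_j^2\xi'^2-\frac{(2\xi+Nb_j\xi')^2}{(\alpha-\beta_j)M}.$$

To see the meaning of $E_j$, take a cell with $x=x(z)$ and $\eta=0$, and give its ends the displacements $\xi$ and $b_j\xi'$. Then $E_j$ is what remains of its form at $\lambda=\beta_j$ after its three disks are eliminated. The coefficient of $\xi\xi'$ in $E_j$ is $-2\gamma_j$, where by (3)

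$$\gamma_j=\frac{2Nb_j}{(\alpha-\beta_j)M}=2(1-k_j)-\frac4{(\alpha-\beta_j)M}\ge\frac35 .$$

In particular $b_j\ne0$.

For $\xi=\xi'=1$, the stationary displacements of the middle disk and the first disk are $1-k_j$ and $1-k_jv$, where $v=(2-z)/3$. To first order, a stationary value changes by the value of the perturbation at the stationary point. Restoring $\eta$ therefore adds $\eta\psi_j(z)+O(\eta^2)$ to $E_j(1,1)$, where

$$\psi_j(z)=\alpha k_j^2v^2-\beta_j(1-k_jv)^2=\psi_j(0)-h_j\bigl(z+\theta_jz(1-z)\bigr), \tag{7}$$

$$h_j=\frac{k_j}3\bigl((\alpha-\beta_j)k_j+2\beta_j\bigr),\qquad \theta_j=\frac{(\alpha-\beta_j)k_j^2}{9h_j}.$$

Both of our choices of the $k_j$ will have $h_j\ne0$.

Choose rational $g_{ij}\in[1,2]$ of length $O(\log W)$ with $|g_{ij}^2-a_{ij}/W|\le\eta$, and put $g_{0j}=g_{n+1,j}=1$. Define bounded rational numbers $d_{ij}$ by the identity

$$b_j^2\xi_0^2+\sum_{i=1}^n g_{ij}^2E_j(\xi_{i-1},\xi_i)=\Lambda_j(\xi)+\sum_{i=0}^n d_{ij}\xi_i^2,\qquad \Lambda_j(\xi)=\gamma_j\sum_{i=1}^n g_{ij}^2(\xi_i-\xi_{i-1})^2. \tag{8}$$

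Put also

$$t_j=W^{-1}\Bigl(\psi_j(0)\sum_i a_{ij}-h_jT_j-\chi|h_j|\Bigr)=O(n).$$

Block $i$ is the shafting of Lemma 2 with

$$\kappa_{ij}=\frac{|b_j|g_{ij}}{g_{i+1,j}},\qquad \mu_{ij}=\beta_j-\frac{d_{ij}+\eta t_j/(n+1)}{L\,g_{i+1,j}^2\,w^0_{ij}}, \tag{9}$$

after all its stiffnesses and moments of inertia are multiplied by $L$. Here $w^0_{ij}$ is computed from (6) with $\kappa_j=\kappa_{ij}$ and $\mu_l=\beta_l$. The parameters (9) stay in a compact subset of the domain of Lemma 2. Thus the moments of inertia of the blocks are of exact order $L$, and their normalized eigenvectors are bounded.

For $z\in[0,1]^n$, let $u(z)$ be the stiffness vector of the whole shafting when cell $i$ has $x=x(z_i)$. The construction takes time polynomial in $n$ and $\log W$.

**5.** We now express detuning of this shafting through the system (2). Put

$$X_j=\sum_i a_{ij}z_i-T_j,\qquad Y_j=\sum_i a_{ij}z_i(1-z_i),\qquad \Psi_j(z)=\chi|h_j|-h_j(X_j+\theta_jY_j).$$

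By (7),

$$\sum_{i=1}^n g_{ij}^2\psi_j(z_i)-t_j=\Psi_j(z)/W+O(n\eta). \tag{10}$$

Call $u\ge0$ **moderate** if it differs from $u(0)$ by at most $20n$ in each coordinate. This allows changes in the springs of the blocks as well.

**Lemma 3.** *1°. If $u\in K_\delta$ is moderate, then each of its cells with $x\in D$ satisfies (4).*

*2°. If $\Psi_j(z)\ge\chi|h_j|$ for all $j$, then $u(z)\in K$.*

*3°. Let $u\in K_\delta$ be moderate, with all its cells in $D$. If $u\le u(z)+\Delta$ coordinatewise, where $0\le\Delta=O(\sqrt n\,\eta^{3/2})$, then $\Psi_j(z)\ge-o(1)$ for all $j$.*

We first locate the spectrum roughly. In the coordinates $\sqrt{I_k}\,\varphi_k$, the eigenvalues are those of a symmetric tridiagonal matrix. Compare it with the direct sum of the matrices of the clamped cells, with their actual stiffnesses, and of the free blocks as constructed in No. 4. For moderate $u$, each nonzero entry of the difference is $O(n)/\sqrt{I_kI_l}$, where at least one of the two disks belongs to a block. The difference thus has norm

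$$O\bigl(n/\sqrt{\eta^4L}\bigr)=O(n\eta^5)=o(\eta^4).$$

By Weyl's inequality, up to errors $o(\eta^4)$, the spectrum consists of the eigenvalues of the clamped cells and of the numbers $\beta_0,\dots,\beta_r$, each taken $n+1$ times.

If $x\in D$, then $\mu(x)\le\beta_r-1/M$. For $u\in K_\delta$ the corresponding eigenvalue of the shafting is therefore at most $(1+\delta)\alpha$. So $\mu(x)\le\alpha+\eta^4$, and 1° follows.

If all cells lie in $D$, the group of eigenvalues near $\beta_j$ is preceded by exactly $\nu_j$ eigenvalues, where

$$\nu_j=j(n+1)\quad(j<r),\qquad \nu_r=r(n+1)+n .$$

We must determine on which side of $\beta_j$ this group begins. Fix $j\ge1$, and let $\lambda$ be $\beta_j$ or $(1-\delta)\beta_j$. Consider $H_\lambda$ for the vector $u(z)+\Delta$, in which every stiffness is raised by $\Delta\in[0,\eta]$.

Expand the displacements of each block in its eigenvectors from No. 4. Scale the $j$-th eigenvector of block $i$ so that its end values have moduli $|b_j|g_{ij}$ and $g_{i+1,j}$. Choose the signs successively so that the values on the two sides of each cell are in the ratio $1:b_j$. Denote the coordinates along these eigenvectors by $\xi_0,\dots,\xi_n$, and all other block coordinates by $\zeta$. For $\zeta=0$, the ends of cell $i$ have the displacements $\pm g_{ij}(\xi_{i-1},b_j\xi_i)$.

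First eliminate the disks of the cells. In each cell two pivots are positive and the third is $(\alpha-\beta_j)M+O(\eta)$; all three are bounded away from zero. This gives $n$ negative squares if $j=r$, and none otherwise. There remains the diagonal form of the free blocks plus a form of norm $O(1)$.

Next eliminate $\zeta$. The coefficient of the $l$-th mode of a block, $l\ne j$, has modulus at least $cL$ and the sign of $\beta_l-\beta_j$. This step therefore gives $j(n+1)$ negative squares, and changes the form in $\xi$ by $O(1/L)$ in norm.

We have removed exactly $\nu_j$ negative squares and no zero ones. Hence, if $J(\xi)$ is the remaining form,

$$\lambda_{\nu_j+1}(u(z)+\Delta)\ge\lambda\iff J\ge0. \tag{11}$$

By (9) and the equality $L\delta=\eta^2$, block $i$ contributes to $J$ the term

$$\Bigl(-d_{ij}-\frac{\eta t_j}{n+1}+O(\eta^2+\Delta)\Bigr)\xi_i^2 .$$

The first spring contributes $(1+\Delta)b_j^2\xi_0^2$. Cell $i$ contributes $g_{ij}^2E_j(\xi_{i-1},\xi_i)$, plus a form in the same two variables with coefficients $O(\eta)$. The value of this last form at $(1,1)$ is $\eta g_{ij}^2\psi_j(z_i)+O(\eta^2+\Delta)$. Adding the contributions and using (8) and (10), we obtain

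$$J=\Lambda_j+R,\qquad \|R\|=O(\eta),\qquad R(1,\dots,1)=\eta\Psi_j(z)/W+O(n\eta^2+n\Delta). \tag{12}$$

To prove 2°, take $\Delta=0$ and $\lambda=\beta_j$. Write $\xi=se+\xi'$, where $e$ is the constant unit vector and $\xi'\perp e$. Then $\Lambda_j(\xi)\ge cn^{-2}\|\xi'\|^2$ and $R(e)\ge c\eta/(nW)$. Hence

$$J(\xi)\ge\frac{c\eta}{nW}s^2-O(\eta)|s|\,\|\xi'\|+\bigl(cn^{-2}-O(\eta)\bigr)\|\xi'\|^2\ge0,$$

because $\eta n^3W=o(1)$. By (11), for every $j$ the whole group near $\beta_j$ lies at or just above $\beta_j$. By (5), the eigenvalues arising from the $\mu(x(z_i))$ lie in $(\beta_{r-1},\alpha)$. The others are near zero or above $\beta_r$. Thus $u(z)\in K$.

To prove 3°, take $\lambda=(1-\delta)\beta_j$. The eigenvalue $\lambda_{\nu_j+1}(u)$ is near $\beta_j$ and lies outside the narrowed zone, so it is at least $\lambda$. By monotonicity the same holds for $u(z)+\Delta$. Therefore $J(1,\dots,1)\ge0$, and (12) gives

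$$\Psi_j(z)\ge-O(Wn^{3/2}\eta^{1/2})\ge-O(W^{-1/8}).$$

The lemma is proved.

**6.** We can now establish the lower bound. All stiffnesses are variable, and no upper bounds are placed on them.

**Theorem 1.** *Fix any set of zones (1). Unless P = NP, no algorithm finds a δ-solution for every shafting in time polynomial in $\ell$ and $\log(1/\delta)$. If SETH holds, no algorithm does so in time $\ell^{O(1)}\delta^{-r/50}$.*

Take all $k_j=\frac12$ and $\chi=\frac12$. Then $h_j>0$, and $\Psi_j(z)=h_j(\frac12-X_j)$ for $z\in\{0,1\}^n$. Call such a vector $z$ admissible if all $X_j\le0$. The vector $z=0$ is admissible, and by 2° every admissible $z$ has $u(z)\in K$.

Put $p_i=W^{-1}\sum_j a_{ij}$. Let $u^*$ agree with $u(0)$ outside the cells, and let its $i$-th cell have

$$x=(7+\eta^3p_i,\ 7,\ 2N+\tfrac94,\ 2N+\tfrac94).$$

Cell $i$ then contributes $f(x)+2\eta^3p_i(7-x_1)+\eta^6p_i^2$ to $F$. In particular, for $z\in\{0,1\}^n$,

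$$F(u(z))=nf_0+\eta^3\sum_i p_i(8-6z_i)+\eta^6\sum_i p_i^2. \tag{13}$$

Let $u$ be a δ-solution. For every admissible $z'$ we have

$$F(u)\le F(u(z'))+O(n\delta)\le nf_0+O(n\eta^3), \tag{14}$$

so $u$ is moderate. By 1°, Lemma 1 applies to every one of its cells. Let $u(z)$ be the point nearest to $u$ among those with $z\in\{0,1\}^n$, and put $\Delta=\|u-u(z)\|$. Summing the inequalities of Lemma 1 and adding the squared changes outside the cells, we find

$$F(u)\ge F(u(z))+c\Delta^2-O(\sqrt n\,\eta^3\Delta)-O(n\eta^4)\ge F(u(z))+\tfrac c2\Delta^2-O(n\eta^4). \tag{15}$$

Since $F(u(z))\ge nf_0$, relations (14) and (15) give $\Delta=O(\sqrt n\,\eta^{3/2})$. Thus all cells lie in $D$, and $z_i=1$ exactly when the first spring of cell $i$ is stiffer than $9/2$. By 3°, the integers $X_j$ are at most $\frac12+o(1)$. So $z$ is admissible.

Furthermore, (13)–(15) give $\sum p_iz_i\ge\sum p_iz'_i-O(n\eta)$ for every admissible $z'$. Both sums are multiples of $1/W$, while $n\eta=o(1/W)$. Hence $z$ maximizes $\sum p_iz_i$, and therefore also $\sum_jX_j$, over the admissible vectors. It follows that if (2) has any solution in $\{0,1\}^n$, then the vector $z$ read off from $u$ is one.

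By No. 2, at most $(n+1)^{r+1}$ δ-solutions decide an instance of Subset Sum. Both $\ell$ and $\log(1/\delta)=48\log W$ are polynomial in $n$ and $\log T$, which proves the first assertion. Also,

$$\delta^{-r/50}=W^{0.96r}=O(n^{4r}T^{0.96}).$$

An algorithm of the second kind would thus solve Subset Sum in time $n^{O(1)}T^{0.97}$, contrary to [10]. The theorem is proved.

**7.** Suppose next, as in [1], that the stiffnesses are confined to a parallelepiped

$$\Pi:\qquad u_k^*\le u_k\le u_k^{**}\quad(k=1,\dots,m),$$

where equality of the two bounds is allowed. For the condition $\lambda_1\ge\beta$, solvability is decided by examining the single vertex $u^{**}$.

**Theorem 2.** *For any fixed set (1) with $r\ge2$, it is NP-hard to decide whether $K\cap\Pi$ is nonempty.*

Apply No. 2 with a single digit, and repeat the resulting equation $r$ times. Then $X_j=X$ and $Y_j=Y$ do not depend on $j$. Take $k_j=\frac12$ for $j<r$. Since $\alpha>\beta_1$, we have $h_1>0$ and $\theta_1>0$. Take $k_r$ negative and so small in modulus that $h_r<0$ and $0<\theta_r\le\theta_1/2$. Take $\chi<(6+16/\theta_1)^{-1}$.

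Define $\Pi$ by letting $x_1,x_2$ range over $[3,6]$ in each cell, all other stiffnesses being fixed as in $u(0)$. If $z\in\{0,1\}^n$ solves (2), then $u(z)\in K\cap\Pi$ by 2°.

Conversely, let $u\in K\cap\Pi$. By 1°, each cell has $S(x_1,x_2)\le2+O(\eta^4)$. Define $z_i\in[0,1]$ by the equation $x_1=6/(2-z_i)$ in cell $i$. Since $\partial S/\partial x_2\ge1/9$ on $[3,6]^2$, we have $x_2\le6/(1+z_i)+O(\eta^4)$. Thus $u\le u(z)+O(\eta^4)$. Assertion 3°, for $j=1$ and $j=r$, now gives

$$X+\theta_1Y\le2\chi,\qquad X+\theta_rY\ge-2\chi .$$

Hence $0\le Y\le8\chi/\theta_1$ and $|X|\le6\chi$.

Round each $z_i$ to the nearest integer. Since $\min(z_i,1-z_i)\le2z_i(1-z_i)$, this changes $X$ by at most $2Y$. The new value of $X$ is an integer of modulus less than 1, so the rounded vector solves (2). The theorem is proved.

**8.** It remains to show that the exponent in Theorem 1 has the right order. We combine dynamic programming over rounded states, familiar from the knapsack problem [12], with the relative backward stability of Sturm counts, an idea due to Kahan and Demmel (see [13]). The shafting, the zones (1) and $\delta$ are now arbitrary.

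**Theorem 3.** *A point $u\in K_\delta$ with $F(u)\le F_{\min}$ can be found by rational operations in time*

$$\delta^{-2r-1}\bigl(\ell+\log(1/\delta)\bigr)^{O(r)}.$$

*If $\Pi$ is given and $K\cap\Pi\neq\varnothing$, the same time suffices to find $u\in K_\delta\cap\Pi$ with $F(u)\le\min_{K\cap\Pi}F$.*

We may suppose that $\delta$ is a power of two. Put $\omega=1+\delta/10$, and let $\varepsilon$ be the largest power of two not exceeding $\delta/(100m)$. Let $G$ be the grid of numbers $2^e(1+i\varepsilon)$, where $e$ and $i$ are integers and $0\le i<1/\varepsilon$.

Take an optimal vector. Its coordinates are at most $u_k^{**}$ in the bounded problem. In the other problem they are at most $2\|u^*\|$, because $0\in K$. Let $\sigma\le1$ be the largest power of two with $4\sigma\max u_k^*\le\varepsilon\alpha_1\min I_k$. Raise every coordinate smaller than $\sigma u_k^*$ to that value. This raises each eigenvalue by at most $\varepsilon\alpha_1$. Then round every coordinate toward $u_k^*$ to the grid $u_k^*G$.

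Neither step increases $F$ or leaves $\Pi$. The resulting vector $\hat u$ has no eigenvalues in the intervals $(\omega\alpha_j,\beta_j/\omega)$. Each of its coordinates belongs to a known list of $O(q)$ grid values, where $q=\varepsilon^{-1}(\ell+\log(1/\varepsilon))$.

For any $u$ from these lists and any $\lambda>0$, eliminate the variables of $H_\lambda$ from the free end, with rounding:

$$y_{m+1}=0,\qquad s_k=[\,y_{k+1}-\lambda I_k\,]_k,\qquad y_k=\frac{u_ks_k}{u_k+s_k}\qquad(k=m,\dots,1). \tag{16}$$

The operation $[\,\cdot\,]_k$ first replaces a number of modulus less than $\varepsilon\lambda I_k$ by $\varepsilon\lambda I_k$. It then keeps the sign and moves the modulus to the midpoint of the half-open interval of the grid $u_k^*G$ containing it.

Since $u_k$ is a grid point, $|u_k+s_k|\ge\varepsilon|s_k|/4$, and so $|y_k|\le4u_k/\varepsilon$. For a given $\lambda\in[\alpha_1,\beta_r]$, each $s_k$ therefore takes only $O(q)$ values. Let $\tilde\nu(\lambda)$ be the number of negative pivots $u_k+s_k$, and let $\nu(\lambda)$ be the true number of eigenvalues below $\lambda$.

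We can write $s_k=\rho_k(y_{k+1}-\lambda I'_k)$, where $|\rho_k-1|\le\varepsilon$ and $|I'_k/I_k-1|\le2\varepsilon$. Put $\pi_k=\rho_1\cdots\rho_k$ and $\pi_0=1$. Consider the shafting with stiffnesses $\pi_{k-1}u_k$ and moments of inertia $\pi_kI'_k$. By downward induction, its exact elimination has the pivots $\pi_{k-1}(u_k+s_k)$. Its Rayleigh quotient differs from the original one by a factor of at most $e^{6m\varepsilon}\le\omega$. Hence

$$\nu(\lambda/\omega)\le\tilde\nu(\lambda)\le\nu(\omega\lambda). \tag{17}$$

Discard the zones that become empty on narrowing. The others have $\beta_j/\alpha_j>1+\delta\ge\omega^5$. For each of them impose the test

$$\tilde\nu(\omega^3\alpha_j)=\tilde\nu(\beta_j/\omega^3). \tag{18}$$

By (17), the vector $\hat u$ passes these tests. Again by (17), any vector that passes them has no eigenvalues in $[\omega^4\alpha_j,\beta_j/\omega^4)$, and so belongs to $K_\delta$.

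Minimizing $F$ over the lists subject to (18) is a shortest path problem in a layered graph. A vertex of layer $k$ records the values $s_k$ at the at most $2r$ test points. For each zone it also records the difference between the two numbers of negative pivots met so far. An edge is a choice of $u_k$ and has length $(u_k-u_k^*)^2$. A path must end with all differences equal to zero.

The graph has at most $m(2m+1)^r\,O(q)^{2r+1}$ edges, and all numbers involved have length polynomial in $\ell+\log(1/\delta)$. Since $m\le\ell$, the theorem follows.

The exact exponent between $r/50$ and $2r+1$ is not determined here. Nor do we settle the question of No. 7 for a single zone, or whether Theorem 1 persists when the ratios of the moments of inertia are bounded.

## REFERENCES CITED

1. I. M. Glazman, V. N. Mitin, Dokl. Akad. Nauk SSSR, **169**, No. 5 (1966).
2. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
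3. K. T. Joseph, AIAA J., **30**, 2890 (1992).
4. J. C. Egaña, N. M. Kuhl, L. C. Santos, Numer. Linear Algebra Appl., **9**, 65 (2002).
5. J. Moro, J. C. Egaña, Mech. Syst. Signal Process., **75**, 11 (2016).
6. B. B. Chaudhary, B. Pandey, B. Ouyang, S. Deng, arXiv:2610.31996 (2026).
7. S. Poljak, J. Rohn, Math. Control Signals Systems, **6**, 1 (1993).
8. G. Angeris, J. Vučković, S. Boyd, Optics Express, **29**, 2827 (2021).
9. I. Bar-On, B. Codenotti, M. Leoncini, BIT, **36**, 206 (1996).
10. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, ACM Trans. Algorithms, **18**, No. 1 (2022); arXiv:1704.04546.
11. F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.
12. O. H. Ibarra, C. E. Kim, J. ACM, **22**, 463 (1975).
13. J. Demmel, W. Kahan, SIAM J. Sci. Stat. Comput., **11**, 873 (1990).
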